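\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,boxedminipage,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\drift}{drift}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{When Can Every Concave Utility Be Learned from Revealed Preference?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent with an arbitrary bounded, monotone, concave utility function faces random prices and buys an optimal bundle. We ask how many purchases must be observed before we can choose nearly optimal bundles for him at new prices. We introduce a measure of the price distribution, its \emph{blur dimension}, and show that it governs the answer. For every distribution, a number of observations linear in the dimension and polynomial in the number of goods suffices. Conversely, in any market with enough goods of fixed price, a number linear in the dimension, at a coarser scale, is necessary. It follows that quasi-polynomially many observations suffice for the entire class of concave utilities when prices come from a high-temperature Markov random field, or from an arbitrary constant-returns production network with independent input costs. For $n$ independent prices, each varying by a factor of at most $\kappa$, the optimal sample complexity and running time for loss $\epsilon$ are $n^{\Theta((\kappa/\epsilon)\log n)}$.
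\end{abstract}

\section{Introduction}
Suppose that an analyst has the shopping records of a consumer, and wants to fill the consumer's basket for him tomorrow. She knows a good deal about how prices fluctuate, since prices are public. About the consumer she is willing to assume only what economic theory usually assumes: he maximizes a monotone concave utility function subject to a budget. How many of his purchases does she need to see?

By Afriat's theorem \cite{Afr67}, such utility functions can explain any finite set of rational choices. Beigman and Vohra \cite{BV06} showed that no finite sample suffices to learn their demand functions over all distributions. Zadimoghaddam and Roth \cite{ZR12} therefore turned to linear and to smooth separable utilities, and closed by asking for a general measure of sample complexity for the revealed preferences problem. Along the way they introduced a relaxed goal: the predicted bundle need not resemble the agent's own choice, provided that he values it almost as highly.

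In this paper we show that under this goal it is often unnecessary to restrict the utility function, and we identify the property of the \emph{prices} that decides the matter. The starting point is that an average of good bundles is a good bundle. To shop well at prices $q$, it is enough to know the agent's average purchase over a cloud of prices around $q$. The prices in the cloud need to be close to $q$ only in conditional expectation. The cloud can therefore be very large, and the averaged demand can be far simpler than the demand itself.

\subsection{Our Results}
Normalize the budget to $1$, and let prices be drawn from a distribution $\D$ with finite support $\Omega\subseteq[1,\kappa]^n$. Let $m(\D,\epsilon)$ be the number of observations needed, by a learner who knows $\D$, to guarantee expected utility loss at most $\epsilon$ for every monotone concave utility with values in $[0,1]$. A \emph{staple} is a good whose normalized price is always $1$.

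A \emph{blur} is a random perturbation of prices that preserves $\D$. Roughly, the blur dimension $d_\alpha(\D)$ is the number of independent features of the price vector that must survive a blur which raises expected prices by at most $\alpha$ (Definition~\ref{def:dim}). The definition does not mention utilities or learning algorithms.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for every $\D$ and every $0<\epsilon\le 1/2$.
\begin{enumerate}
\item[(a)] With $\alpha=c\epsilon^4/\big(\log(1/\epsilon)\log(n\kappa/\epsilon)\big)$,
$$m(\D,\epsilon)\le \tilde O(\kappa^2n^3/\epsilon^8)\cdot d_\alpha(\D),$$
where $\tilde O$ hides factors logarithmic in $n\kappa/\epsilon$.
\item[(b)] If at least $C\epsilon^{-2}\log|\Omega|$ of the goods are staples and $d_{400\kappa^3\epsilon}(\D)\ge 8$, then
$$m(\D,\epsilon)\ge(\epsilon/4)\cdot d_{400\kappa^3\epsilon}(\D).$$
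\end{enumerate}
\end{theorem}

Adding staples to a market does not change its dimension. For example, take any family of markets with constant $\kappa$ and polynomially many possible values for each price, and add $n^2$ staples. Then quasi-polynomially many observations suffice for every $\epsilon=1/\mathrm{polylog}(n)$ if and only if $d_\alpha$ is quasi-polynomial for every $\alpha=1/\mathrm{polylog}(n)$.

The dimension can be exponential in $n$. For fixed $\kappa$, however, we show that it is $n^{O(1/\alpha)}$ for independent prices, for high-temperature Markov random fields, and for the unit costs of any constant-returns technologies with polynomially many independently priced inputs. In the last case, prices can be arbitrarily strongly correlated. The dimension is also subadditive under mixtures. In all of these markets $n^{O(\log n)}$ observations suffice for any fixed $\epsilon$, without any separability, smoothness or Lipschitz assumption.

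The algorithm behind Theorem~\ref{thm:main} uses a description of $\D$, and we do not claim that it is computationally efficient in general. For independent prices we remove both limitations and find the right exponent.

\begin{theorem}\label{thm:indep}
Let $\kappa\ge2$, $\epsilon\le1/100$ and $\kappa/\epsilon\le n^{1/50}$, with $n$ sufficiently large. There is an algorithm that achieves expected loss $\epsilon$ under every product distribution on $[1,\kappa]^n$, without knowing the distribution, using $n^{O((\kappa/\epsilon)\log n)}$ observations and time. For some product distribution, $m(\D,\epsilon)=n^{\Omega((\kappa/\epsilon)\log n)}$.
\end{theorem}

The hard distribution here has polynomial dimension at every fixed scale. Hence the factor $\log n$ in the scale $\alpha$ of Theorem~\ref{thm:main}(a) cannot be removed.

\subsection{Related Work}
Known bounds that are polynomial in the number of goods restrict the form of the utility. After \cite{ZR12}, Balcan et al.\ \cite{BDM14} gave nearly tight bounds for linear utilities, and treated separable piecewise linear, CES and Leontief utilities. For nonparametric classes, Beigman and Vohra \cite{BV06} proved learnability under a Lipschitz condition on demand. The version of their bound in \cite{GMT} grows like $(L/\epsilon)^{n+1}$ for Lipschitz constant $L$. Those two papers estimate the demand itself, which we do not attempt.

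Learning from optimal choices when many answers are acceptable has recently been studied abstractly. Joshi et al.\ \cite{JLB25} give bounds logarithmic in the size of a finite class of reward functions. Hanneke et al.\ \cite{HMP26} characterize distribution-free learnability when each input has boundedly many correct answers. These works measure the class of hypotheses. We take up the question of \cite{ZR12} from the other side, fixing the class of all concave utilities and measuring the distribution, in the spirit of Benedek and Itai \cite{BI91}.

Several of our ingredients come from elsewhere. The drift of a blur is a one-sided barycentric transport cost in the sense of Gozlan et al.\ \cite{GRST17}, and its rank is the threshold rank of Arora, Barak and Steurer \cite{ABS10}. Learning with the leading eigenfunctions of a Markov operator is the method of \cite{LMN93,BOW10} on product spaces and of \cite{BN04} on manifolds. There the target is assumed or shown to be close to the leading eigenspace. Here we replace the target by a different function that serves the agent about as well. The minimax step in our lower bound resembles the duality between fast mixing and Euclidean embeddings in \cite{SBXD06}, and the link between transport duality and Afriat's theorem is discussed in \cite{KKN13}. The lower bound in Theorem~\ref{thm:indep} uses min-wise hashing \cite{Bro97}.

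\section{Preliminaries}
There are $n$ divisible goods, and a \emph{bundle} is a vector $x\in[0,1]^n$. A \emph{utility function} is any continuous, nondecreasing, concave $v:[0,1]^n\to[0,1]$. At prices $p$, a bundle is \emph{affordable} if $p\cdot x\le1$. The agent buys an affordable bundle $x^*(p)$ of maximum utility, breaking ties by an arbitrary fixed rule. We write $V(p)=v(x^*(p))$. Concavity gives $v(\theta x)\ge\theta v(x)$ for $\theta\in[0,1]$.

Prices are drawn from a distribution $\D$ on $[1,\kappa]^n$ with finite support $\Omega$. Every affordable bundle therefore has $\|x\|_1\le1$. For nonempty $U\subseteq\Omega$, we write $\D_U$ for $\D$ conditioned on $U$.

\begin{remark}
A random budget $B$ is covered by replacing $p$ with $p/B$. If each $p_i/B$ varies by a factor of at most $\kappa$, a change of units puts it in $[1,\kappa]$. Supply limits can be absorbed into $v$, by letting it ignore quantities above the limit.
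\end{remark}

\begin{definition}
A learner sees $m$ observations $(p,x^*(p))$, with prices drawn independently from $\D$. It outputs a rule $\hat x$ such that $\hat x(q)$ is affordable at $q$ for each $q$. Its \emph{expected loss} is $\E[V(q)-v(\hat x(q))]$, taken over the observations, its own coins and a fresh $q\sim\D$. We let $m(\D,\epsilon)$ be the least $m$ for which some learner, which may depend on $\D$, has expected loss at most $\epsilon$ for every agent.
\end{definition}

\begin{remark}
As in the algorithm of \cite{ZR12} for separable utilities, the learner predicts bundles directly. By Markov's inequality, expected loss $\epsilon\delta^2$ gives their $(\epsilon,\delta)$ guarantee: with probability $1-\delta$, the rule is within $\epsilon$ of optimal on a $1-\delta$ fraction of prices. Conversely, that guarantee gives expected loss at most $\epsilon+2\delta$.
\end{remark}

\begin{definition}\label{def:dim}
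A \emph{blur} of $\D$ is a joint distribution $K$ of a pair $(p,q)$ in which both $p$ and $q$ have distribution $\D$. Its \emph{drift} is
$$\drift(K)=\E\,b(p),\qquad\text{where}\quad b(p)=\max_i\big(\E[q_i\mid p]-p_i\big)_+ .$$
Its \emph{rank} is the largest dimension of a linear space of functions $f:\Omega\to\mathbb R$ whose nonzero members all satisfy
$$\E[f(p)f(q)]>\tfrac12\E[f(p)^2].$$
The \emph{blur dimension} $d_\alpha(\D)$ is the least rank of a blur with drift at most $\alpha$.
\end{definition}

A blur defines an operator $Tf(q)=\E[f(p)\mid q]$ of norm $1$ on $L^2(\D)$. By the Courant--Fischer theorem, $\rank(K)$ is the number of eigenvalues of $(T+T^*)/2$ that exceed $1/2$. A blur also defines a stationary Markov chain $p^0,p^1,\ldots$ on $\Omega$, each step of which is distributed as $(p,q)$. Since
\begin{equation}\label{eq:compose}
\E[p^r\mid p^0]-p^0\le\sum_{j<r}\E[b(p^j)\mid p^0]\cdot\one,
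\end{equation}
the blur $(p^0,p^r)$ has drift at most $r\cdot\drift(K)$.

\section{The Averaging Algorithm: Learning All Concave Utility Functions}
In this section we prove Theorem~\ref{thm:main}(a). Given a blur, we would like to predict the averaged bundle $y(q)=\E[x^*(p)\mid q]$. Since $\|x^*(p)\|_1\le1$, this bundle is nearly affordable on average:
\begin{equation}\label{eq:cost}
\E[q\cdot y(q)]=\E\big[\E[q\mid p]\cdot x^*(p)\big]\le1+\drift(K).
\end{equation}
We first show that it is also nearly optimal in value.

\begin{lemma}\label{lem:value}
For every blur $K$ and every $\epsilon\in(0,1]$, there is a function $Z\ge0$ with $\E Z(q)\le\drift(K)/\epsilon^2$ such that $v(y(q))\ge V(q)-2\epsilon-Z(q)$ for all $q$.
\end{lemma}

\begin{proof}
For $\lambda\ge0$, let $g_\lambda(p)=\max_{x\in[0,1]^n}\{v(x)-\lambda p\cdot x\}$. This lies in $[0,1]$ and is nonincreasing in $\lambda$. A maximizer $x$ satisfies $\lambda\|x\|_1\le\lambda p\cdot x\le1$, and $g_\lambda(q)\ge g_\lambda(p)-\lambda x\cdot(q-p)$. Hence $\E[g_\lambda(q)\mid p]\ge g_\lambda(p)-b(p)$. As $p$ and $q$ have the same distribution,
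$$\E\big(g_\lambda(q)-g_\lambda(p)\big)^2=2\,\E\big[g_\lambda(p)\big(g_\lambda(p)-g_\lambda(q)\big)\big]\le2\drift(K).$$
Let $\Delta$ be the maximum of $|g_\lambda(q)-g_\lambda(p)|$ over $\lambda\in\{\epsilon,2\epsilon,\ldots,\lceil1/\epsilon\rceil\epsilon\}$. Then $\E\Delta^2\le4\drift(K)/\epsilon$.

By Lagrangian duality, $V(p)=\min_{\lambda\ge0}\{\lambda+g_\lambda(p)\}$, and a minimizer has $\lambda\le V(p)\le1$. Round this minimizer up to the grid and use it at $q$. This gives
$$V(q)-V(p)\le\epsilon+\Delta\le2\epsilon+\Delta^2/(4\epsilon).$$
By Jensen's inequality $v(y(q))\ge\E[V(p)\mid q]$, so we may take $Z(q)=\E[\Delta^2\mid q]/(4\epsilon)$.
\end{proof}

Inequality \eqref{eq:cost} leaves open that $y(q)$ is much too expensive at many prices. The learner can see when this happens, however, and can start again on just those prices. The next lemma shows that the restricted problem still has a good blur.

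\begin{lemma}\label{lem:restrict}
For every blur $K$ of $\D$ and every nonempty $U\subseteq\Omega$, there is a blur $K_U$ of $\D_U$ with $\drift(K_U)\le\drift(K)/\D(U)$ and $\rank(K_U)\le\rank(K)$.
\end{lemma}

\begin{proof}
Start the chain of $K$ at $p^0\sim\D_U$, let $\sigma\ge1$ be the time of its first return to $U$, and let $K_U$ be the distribution of $(p^0,p^\sigma)$. We use two standard facts about finite stationary chains: $p^\sigma\sim\D_U$, and $\E\sum_{j<\sigma}g(p^j)\le\E_\D[g]/\D(U)$ for every $g\ge0$ (Kac's formula). In particular $\E\sigma<\infty$. Summing the expected increments up to time $\sigma$ gives
$$\E[p^\sigma\mid p^0]-p^0\le\E\Big[\sum_{j<\sigma}b(p^j)\,\Big|\,p^0\Big]\cdot\one,$$
which proves the bound on the drift.

Given $f:U\to\mathbb R$, let $\tilde f(p)$ be the expected value of $f$ at the first point of $U$ visited by the chain started at $p$, counting time $0$. The value is taken to be $0$ if $U$ is never visited. The map $f\mapsto\tilde f$ is linear and injective. Under $K$, the quantity $\E[\tilde f(q)\mid p]$ equals $\tilde f(p)$ for $p\notin U$, and equals $\E[f(p^\sigma)\mid p^0=p]$ for $p\in U$. Therefore
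$$\E_K\big[\tilde f(p)(\tilde f(p)-\tilde f(q))\big]=\D(U)\,\E_{K_U}\big[f(p)(f(p)-f(q))\big].$$
If $f$ satisfies the inequality of Definition~\ref{def:dim} for $K_U$, the right side is less than $\frac12\D(U)\E_{\D_U}[f^2]\le\frac12\E_\D[\tilde f^2]$. So $\tilde f$ satisfies that inequality for $K$.
\end{proof}

Finally, repeating a blur of small rank makes its operator easy to estimate from a sample.

\begin{lemma}\label{lem:power}
Let $K$ be a blur of a distribution $\mu$, with rank at most $d$, and let $r\ge1$ be an integer. There is a blur $K'$ of $\mu$ with $\drift(K')\le r\cdot\drift(K)$ whose operator is within $(3/4)^{r/2}$, in operator norm, of an operator
$$Mf(q)=\E_{p\sim\mu}[M(q,p)f(p)]\qquad\text{with}\qquad\E_{(p,q)\sim\mu\times\mu}[M(q,p)^2]\le4rd.$$
\end{lemma}

\begin{proof}
Let $T$ be the operator of $K$, and let $K'$ consist of $r$ steps of the lazy chain that stays put with probability $1/2$ and otherwise follows $K$. Its drift is bounded by \eqref{eq:compose}, and its operator is $L^r$, where $L=(I+T)/2$.

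Let $\Pi$ be the orthogonal projection onto the eigenvectors of $(T+T^*)/2$ with eigenvalue above $1/2$. If $\Pi f=0$, then $\|Lf\|^2\le\frac12(\|f\|^2+\ip{f}{Tf})\le\frac34\|f\|^2$. So $L_0=L(I-\Pi)$ has norm at most $\sqrt{3/4}$. Set
$$M=L^r-L_0^r=\sum_{j<r}L^j\,(L\Pi)\,L_0^{r-1-j}.$$
This operator has norm at most $2$, and its range has dimension at most $rd$. Its squared Hilbert--Schmidt norm, which equals $\E_{\mu\times\mu}[M(q,p)^2]$, is therefore at most $4rd$.
\end{proof}

The algorithm appears in Figure~\ref{fig:alg}. For $\epsilon\le1/7$, it uses the parameters
$$\tau=\frac{\epsilon}{8\kappa n},\quad\gamma=\frac{\tau\epsilon^2}{\sqrt n},\quad r=\Big\lceil7\ln\frac2\gamma\Big\rceil,\quad J=\Big\lceil\frac4\epsilon\ln\frac1\epsilon\Big\rceil,\quad\alpha=\frac{\epsilon^3}{rJ},\quad s=\Big\lceil\frac{16\,r\,d_\alpha(\D)}{\epsilon\gamma^2}\Big\rceil.$$

\begin{figure}[ht]
\begin{boxedminipage}{\textwidth}
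\textbf{AverageLearn}$(\D,\epsilon)$:\\
\textbf{Training Phase:}
\begin{enumerate}
\item \textbf{Let} $K$ be a blur of $\D$ with drift at most $\alpha$ and rank $d_\alpha(\D)$. \textbf{Let} $U=\Omega$.
\item \textbf{Repeat} $J$ times, stopping early if $\D(U)<\epsilon$:
\begin{enumerate}
\item Apply Lemma~\ref{lem:power} to $K_U$, obtaining $K'$ and $M$.
\item Take a fresh sample $S$ of $s$ observations. \textbf{For} each $q\in U$, \textbf{let}
$$\hat y(q)=\frac1{s\,\D(U)}\sum_{(p,x)\in S:\ p\in U}M(q,p)\,x,\qquad\tilde x(q)=(\hat y(q)+\tau\one)_+ .$$
\item \textbf{For} each $q\in U$ with $q\cdot\tilde x(q)\le1+\epsilon$, store $\hat x(q)=\tilde x(q)/(1+\epsilon)$ and remove $q$ from $U$.
\end{enumerate}
\end{enumerate}
\textbf{Classification Phase:} At prices $q$, predict the stored bundle, or the empty bundle if there is none.
\end{boxedminipage}
\caption{The averaging algorithm.}\label{fig:alg}
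\end{figure}

The purpose of the margin $\tau$ is to make the estimate at least as large as $y(q)$ in every coordinate. Monotonicity then takes the place of any quantitative continuity assumption on $v$.

\begin{theorem}\label{thm:upper}
AverageLearn$(\D,\epsilon)$ uses at most $Js=\tilde O(\kappa^2n^3/\epsilon^8)\cdot d_\alpha(\D)$ observations, and has expected loss at most $7\epsilon$.
\end{theorem}

\begin{proof}
Consider one round, and condition on the earlier rounds, so that $U$ is fixed and $\D(U)\ge\epsilon$. Expectations are over $S$ and $q\sim\D_U$. Let $y$ be the averaged bundle for $K'$. By Lemmas~\ref{lem:restrict} and~\ref{lem:power},
$$\drift(K')\le r\alpha/\D(U)\le\epsilon/4.$$
The function $\hat y_i$ is an unbiased estimate of $Mx^*_i$. Since $0\le x_i^*\le1$, its variance, averaged over $q$, is at most $4r\,d_\alpha(\D)/(s\D(U))\le\gamma^2/4$. Also $\|Mx_i^*-y_i\|\le(3/4)^{r/2}\le\gamma/2$ in $L^2(\D_U)$. Hence $\E(\hat y_i(q)-y_i(q))^2\le\gamma^2$ for each $i$. It follows that
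\begin{equation}\label{eq:pad}
\Pr[\tilde x(q)\not\ge y(q)]\le\frac{n\gamma^2}{\tau^2}=\epsilon^4,\qquad\E\big[q\cdot(\tilde x(q)-y(q))_+\big]\le\kappa n(\gamma+\tau)\le\frac\epsilon4.
\end{equation}

\emph{Prices that are never removed.} By \eqref{eq:cost} and \eqref{eq:pad}, $\E[q\cdot\tilde x(q)]\le1+\epsilon/2$. By Markov's inequality, $q$ stays in $U$ with probability at most $(1+\epsilon/2)/(1+\epsilon)\le1-\epsilon/4$. So the expectation of $\D(U)\cdot\one[\D(U)\ge\epsilon]$ shrinks by this factor in every round. The final $U$ has expected mass at most $\epsilon+(1-\epsilon/4)^J\le2\epsilon$, and contributes at most $2\epsilon$ to the loss.

\emph{Prices that are removed.} If $q$ is removed in this round and $\tilde x(q)\ge y(q)$, then $v(\hat x(q))\ge v(y(q))/(1+\epsilon)\ge v(y(q))-\epsilon$. By Lemma~\ref{lem:value} applied to $K'$, the loss at any $q$ removed in this round is at most
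$$3\epsilon+Z(q)+\one[\tilde x(q)\not\ge y(q)].$$
Each $q$ is removed at most once, so the first term contributes at most $3\epsilon$ over all rounds. In each round, the other two terms contribute at most $\D(U)\big(\drift(K')/\epsilon^2+\epsilon^4\big)\le r\alpha/\epsilon^2+\epsilon^4$ in expectation. Over $J$ rounds this is at most $\epsilon+J\epsilon^4\le2\epsilon$. The total expected loss is at most $7\epsilon$.
\end{proof}

Running the algorithm with $\epsilon/7$ proves Theorem~\ref{thm:main}(a), since $d_\alpha$ is nonincreasing in $\alpha$.

\section{A Lower Bound Based on Duality}
In this section we prove Theorem~\ref{thm:main}(b), which says that when averaging fails, so does every other method. The idea is that the Lagrange multipliers of the drift constraint are nonnegative vectors indexed by goods, that is, bundles. A certificate that no good blur exists can therefore be read as a description of an agent.

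Throughout the section, let $\alpha=400\kappa^3\epsilon$, $d=d_\alpha(\D)\ge8$ and $R=4\kappa/\alpha$.

\begin{lemma}\label{lem:dual}
There are a nonempty set $F\subseteq\Omega$ and, for each $p\in F$, a Euclidean vector $\phi(p)$, a number $c(p)\le R$ and an affine function $\ell_p(q)=u(p)\cdot q+o(p)$, with the following properties. We write $e(q)=\min_{p\in F}\ell_p(q)$.
\begin{enumerate}
\item[(i)] Each $u(p)$ is nonnegative, vanishes on staples and has $\|u(p)\|_1\le1$. Also $\min_{p\in F}o(p)=1$.
\item[(ii)] $\|\phi(p)\|^2\le R$ for all $p\in F$, and $\sum_{p\in F}\D(p)\phi(p)\phi(p)^\top\preceq I/d$.
\item[(iii)] $\ip{\phi(p)}{\phi(q)}+\big(\ell_p(q)-e(q)\big)/(2\alpha)\ge c(q)$ for all $p,q\in F$.
\item[(iv)] $\sum_{q\in F}\D(q)c(q)\ge1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the following zero-sum game. The minimizer picks a blur $K$, with operator $T$. The maximizer picks vectors $u(p)$, $p\in\Omega$, as in (i), and a self-adjoint operator $Q$ on $L^2(\D)$ with $0\preceq Q\preceq I/d$ and $\tr Q\le1$. The payoff is
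$$\tr(QT)+\E_K[u(p)\cdot(q-p)]/(2\alpha).$$
Against any $K$, the maximizer can obtain at least $1/2$. If $\drift(K)>\alpha$, she takes $Q=0$ and chooses $u$ so that $u(p)\cdot(\E[q\mid p]-p)=b(p)$. Otherwise $\rank(K)\ge d$. She then takes $u=0$, and lets $Q$ be $1/d$ times the projection onto a $d$-dimensional space witnessing the rank.

The strategy sets are compact and convex, and the payoff is bilinear. By the minimax theorem, a single pair $(Q,u)$ obtains at least $1/2$ against every $K$. Let $f_k$ be an orthonormal eigenbasis of $Q$, with eigenvalues $\theta_k$, and set $\phi(p)=(\sqrt{\theta_k}f_k(p))_k$. Then $\E\|\phi\|^2\le1$ and $\E[\phi\phi^\top]\preceq I/d$. Moreover, every blur satisfies
$$\E_K[w(p,q)]\ge\tfrac12,\qquad\text{where}\quad w(p,q)=\ip{\phi(p)}{\phi(q)}+u(p)\cdot(q-p)/(2\alpha).$$

Let $F=\{p:\|\phi(p)\|^2\le R\}$ and $\eta=\D(\Omega\setminus F)\le1/R$. Take any nonnegative measure on $F\times F$ whose two marginals both equal the unnormalized restriction of $\D$ to $F$. If $\eta>0$, complete it to a blur by giving mass $\D(p)\D(q)/\eta$ to each pair $p,q\notin F$. By Cauchy--Schwarz, the added part contributes at most
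$$\frac1\eta\Big\|\sum_{p\notin F}\D(p)\phi(p)\Big\|^2+\frac{\eta\kappa}{2\alpha}\le\frac1d+\frac18\le\frac14$$
to $\E_K[w]$. So $F$ is nonempty, and every such measure on $F\times F$ gives $w$ an integral of at least $1/4$.

By linear programming duality for this transportation problem, there are $a,a':F\to\mathbb R$ with $w(p,q)\ge a'(q)-a(p)$ and $\sum_{q\in F}\D(q)(a'(q)-a(q))\ge1/4$. Let $c=a'-a$. Then (iv) holds, and $c(q)\le w(q,q)\le R$. Let $\ell_p(q)=u(p)\cdot(q-p)+2\alpha a(p)$, after adding the same constant to $a$ and $a'$ so that $\min_po(p)=1$. Since $e(q)\le\ell_q(q)=2\alpha a(q)$ for $q\in F$,
$$\ip{\phi(p)}{\phi(q)}+\frac{\ell_p(q)}{2\alpha}=w(p,q)+a(p)\ge a'(q)\ge c(q)+\frac{e(q)}{2\alpha}.$$
This is (iii).
\end{proof}

We will give the agent one \emph{recipe} for each $p\in F$, costing $\ell_p(q)$ at prices $q$. Property (iii) says that every recipe that is nearly cheapest at $q$ has its vector correlated with $\phi(q)$. We hide a random projection of that vector in the staples that the recipe requires.

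Let $G$ be a matrix with $N$ rows and independent standard Gaussian entries, and define
$$h(p)=\frac{G\phi(p)}{\max\{N\sqrt R,\ \|G\phi(p)\|_1\}}\in\mathbb R^N.$$
Then $\|h(p)\|_1\le1$. The following concentration estimate is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gauss}
There is an absolute constant $C_0$ such that, for every fixed unit vector $z$,
$$\E\max_{p\in F}\Big|\ip{\sign(Gz)}{h(p)}-\sqrt{2/(\pi R)}\,\ip{z}{\phi(p)}\Big|\le C_0\sqrt{\log(2|\Omega|)/N}.$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\beta=\sqrt{2/\pi}/R$. Note that $\beta\le2\alpha$, $\beta R\le1$ and $\beta\ge79\kappa^2\epsilon$. Choose $N=O(\epsilon^{-2}\log|\Omega|)$ so that the bound in Lemma~\ref{lem:gauss} is at most $\beta/20$. For a large enough $C$ there are at least $2N+1$ staples.

\emph{The agent.} The recipe $r_p$ consists of $u(p)$ on the goods that are not staples, $h(p)_+$ on a first block of $N$ staples, $(-h(p))_+$ on a second block, and $o(p)-\|h(p)\|_1\ge0$ units of one more staple. Whatever $G$ is, $r_p$ costs exactly $\ell_p(q)$ at prices $q$. Define
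\begin{equation}\label{eq:recipe}
v(x)=\max\Big\{\sum_p\lambda_p\ :\ \lambda\ge0,\ \sum_p\lambda_p\le1,\ \sum_p\lambda_pr_p\le x\Big\}.
\end{equation}
This is a piecewise linear utility function. By (i), $1\le e(q)\le\kappa+1$ for all $q\in\Omega$. Hence $V(q)=1/e(q)$. We let the agent buy $r_{p^*(q)}/e(q)$, where $p^*(q)$ is a minimizer of $\ell_p(q)$ chosen without reference to $G$.

\emph{What the learner sees.} Suppose that $m\le\epsilon d/4$, so that $m\le d/(400R)$. Fix the learner's coins and the training prices $q^1,\ldots,q^m$. Let $H$ be the span of the vectors $\phi(p^*(q^j))$. The observations depend on $G$ only through its restriction to $H$. Write $\phi(q)=\phi_H(q)+\phi_\perp(q)$ for the components in $H$ and orthogonal to it. By (ii) and Cauchy--Schwarz,
\begin{equation}\label{eq:seen}
\sum_{q\in F}\D(q)\sqrt R\,\|\phi_H(q)\|\le\sqrt{Rm/d}\le1/20.
\end{equation}

Fix a test price $q\in F$, and let $\hat h\in\mathbb R^N$ be the first staple block of $\hat x(q)$ minus the second. Define
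$$t=\frac{\|\phi_\perp(q)\|}{\sqrt R}\,\sign(G\phi_\perp(q))\in[-1,1]^N.$$
This vector is symmetric and independent of the restriction of $G$ to $H$, so $\E_G\ip{t}{\hat h}=0$. By Lemma~\ref{lem:gauss}, there is a random $\xi\ge0$ with $\E_G\,\xi\le\beta/20$ such that, for all $p\in F$,
\begin{equation}\label{eq:corr}
\ip{t}{h(p)}\ge\beta\ip{\phi_\perp(q)}{\phi(p)}-\xi\ge\beta\ip{\phi(q)}{\phi(p)}-\zeta,\qquad\zeta:=\xi+\beta\sqrt R\,\|\phi_H(q)\|.
\end{equation}

\emph{The loss.} Write $e=e(q)$. Let $\lambda$ attain the maximum in \eqref{eq:recipe} for $x=\hat x(q)$, and let $\Lambda=\sum_p\lambda_p$. The loss at $q$ is $\mathcal L=1/e-\Lambda\ge0$. The weights $\lambda$ may depend on $G$, which is why we need \eqref{eq:corr} for all $p$ at once.

The leftover $\hat x(q)-\sum_p\lambda_pr_p$ is nonnegative. Its cost is at most $1-\sum_p\lambda_p\ell_p(q)$, and at least $\|\sum_p\lambda_ph(p)-\hat h\|_1$. Therefore
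\begin{align*}
e\mathcal L=1-\Lambda e&\ge\sum_p\lambda_p(\ell_p(q)-e)+\Big\|\sum_p\lambda_ph(p)-\hat h\Big\|_1\\
&\ge\sum_p\lambda_p\big(\ell_p(q)-e+\ip{t}{h(p)}\big)-\ip{t}{\hat h}\\
&\ge\Lambda\big(\beta c(q)-\zeta\big)-\ip{t}{\hat h}.
\end{align*}
The last step uses \eqref{eq:corr}, (iii) and $\beta\le2\alpha$. Multiply by $e$, and use $\Lambda e=1-e\mathcal L$ and $\beta c(q)-\zeta\le1$. Since $e^2+e\le6\kappa^2$, we obtain
$$6\kappa^2\mathcal L\ge\beta c(q)-\zeta-e\ip{t}{\hat h}.$$
Now take expectations over $G$, and sum over $q\in F$ with weights $\D(q)$. The loss outside $F$ is nonnegative. By (iv) and \eqref{eq:seen}, the expected loss is at least
$$\frac{\beta}{6\kappa^2}\Big(\frac14-\frac1{20}-\frac1{20}\Big)\ge\frac{79}{40}\,\epsilon>\epsilon.$$
This holds for all training prices and coins. So for some fixed $G$, the learner's expected loss exceeds $\epsilon$.
\end{proof}

\section{Bounding the Dimension}
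To apply Theorem~\ref{thm:main}(a), it is enough to exhibit one good blur. In this section we do so for several kinds of markets, and then give an efficient algorithm for independent prices.

We use the orthogonal (Efron--Stein) decomposition $f=\sum_{S\subseteq[n]}f^{=S}$ of a function on a product space \cite[Chapter 8]{OD14}. The component $f^{=S}$ depends only on the coordinates in $S$, and $\|f^{=S}\|_\infty\le2^{|S|}\|f\|_\infty$. The operator that resamples each coordinate independently with probability $t$ multiplies $f^{=S}$ by $(1-t)^{|S|}$.

We also use \emph{Glauber dynamics}, the continuous-time chain that resamples each price at rate $1$ from its conditional distribution given the others. Let $H_t$ be its semigroup and $\mathcal E$ its Dirichlet form. Its log-Sobolev constant is the largest $\rho$ with $\mathcal E(f,f)\ge\rho\,\mathrm{Ent}(f^2)$ for all $f$. The hypercontractive inequality \cite[Theorem 3.5]{DS96} states that $\|H_tf\|_{1+e^{4\rho t}}\le\|f\|_2$.

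\begin{theorem}\label{thm:examples}
Let $0<\alpha\le1$.
\begin{enumerate}
\item \emph{(Independent prices.)} If the prices are independent and each takes at most $g$ values, then $d_\alpha(\D)\le(ng)^{\kappa/\alpha}$.
\item \emph{(Production.)} Let input prices $z\in[1,\kappa]^k$ have a finitely supported distribution $\mathcal Z$. Let $p_i=C_i(z)$, where each $C_i:\mathbb R_+^k\to\mathbb R_+$ is nondecreasing, concave and homogeneous of degree one, with $C_i(\one)=1$. Then $d_\alpha(\D)\le d_{\alpha/\kappa}(\mathcal Z)$.
\item \emph{(Random fields.)} If Glauber dynamics for $\D$ has log-Sobolev constant $\rho>0$, and every $p\in\Omega$ has probability at least $e^{-\ell}$ with $\ell\ge1$, then $d_\alpha(\D)\le8\,\ell^{\kappa/(\rho\alpha)}$.
\item \emph{(Mixtures.)} If $\D$ is a mixture of $\D_1,\ldots,\D_k$, then $d_\alpha(\D)\le\sum_jd_\alpha(\D_j)$.
\item \emph{(A hard market.)} Some $\D$ on $\{1,2\}^n$ has $d_{1/12}(\D)=2^{\Omega(n)}$.
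\end{enumerate}
\end{theorem}

The unit cost function of any constant-returns technology has the form in part 2, however many stages of production it involves. In part 3, $\rho=\Omega(1)$ and $\ell=O(n)$ for finite-range lattice spin systems at high temperature \cite{SZ92}.

\begin{proof}
1. Resample each price with probability $t=\alpha/\kappa$. The drift is at most $\kappa t=\alpha$. An eigenvalue $(1-t)^{|S|}$ exceeds $1/2$ only if $|S|\le1/t$. So the rank is at most $\sum_{j\le1/t}\binom nj(g-1)^j\le(ng)^{1/t}$.

2. Take an optimal blur $(z,z')$ of $\mathcal Z$ with drift at most $\alpha/\kappa$, and let $p=C(z)$ and $q=C(z')$. Every function of $p$ is a function of $z$, so the rank does not increase. By Jensen's inequality and $z\ge\one$,
$$\E[q_i\mid z]\le C_i(z+b(z)\one)\le(1+b(z))\,C_i(z)\le p_i+\kappa b(z).$$
Taking expectations given $p$ shows that the drift is at most $\alpha$.

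3. Run the dynamics for time $\alpha/\kappa$. From any starting point, a given price is resampled with probability at most $\alpha/\kappa$, so the drift is at most $\alpha$. Let $t=(\ln\ell)/(4\rho)$. The bound on probabilities and hypercontractivity give $\|H_tf\|_\infty\le e\|H_tf\|_{1+\ell}\le e\|f\|_2$. So the squared eigenvalues of $H_t$ sum to at most $e^2$. Each eigenvalue of $H_{\alpha/\kappa}$ above $1/2$ contributes at least $2^{-2t\kappa/\alpha}$ to this sum. The rank is therefore at most $e^22^{2t\kappa/\alpha}\le8\,\ell^{\kappa/(\rho\alpha)}$.

4. Mix optimal blurs of the $\D_j$ with the same weights. The drift equals $\sum_p\max_i\big(\sum_qK(p,q)(q_i-p_i)\big)_+$, which is convex in $K$. The quadratic form $\E[f(p)f(q)]-\frac12\E[f(p)^2]$ is the weighted sum of the forms of the components, and the number of positive eigenvalues is subadditive.

5. By the Gilbert--Varshamov argument there are $k=2^{\Omega(n)}$ sets $A\subseteq[n]$ of size $\lfloor n/2\rfloor$ with $|A\setminus A'|\ge|A|/3$ for every distinct pair. Choose one uniformly, and set prices to $1$ on it and $2$ elsewhere. Averaging over the goods in $A$ shows that every blur has drift at least $\Pr[q\ne p]/3$. If the drift is at most $1/12$, then $\tr T=k\Pr[q=p]\ge3k/4$. The $k$ eigenvalues of $(T+T^*)/2$ are at most $1$, so at least $k/2$ of them exceed $1/2$.
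\end{proof}

For independent prices, the blur can be simulated from the data, and a single round of averaging is enough.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:indep}]
Let $t=\epsilon/\kappa$, let $\tau$ and $\gamma$ be as in Section 3, and let $k=\lceil t^{-1}\ln(2/\gamma)\rceil$. Divide $[1,\kappa]$ into $g\le\lceil\kappa/\epsilon\rceil$ intervals of length at most $\epsilon$, and let $z(q)$ list the intervals containing the coordinates of $q$. The argument does not require $\D$ to have finite support.

Given an observation $(p,x^*(p))$ and a second, independent price vector, form $q$ by replacing each $p_i$, independently with probability $t$, by the corresponding coordinate of the second vector. Disjoint pairs of observations thus yield independent samples of $(z(q),x^*(p))$.

Let $y(z)=\E[x^*(p)\mid z(q)=z]$. Each $y_i$ is the resampling operator applied to a $[0,1]$-valued function of $z$. Hence $y_i$ is within $(1-t)^k\le\gamma/2$, in $L^2$, of $\sum_{|S|\le k}y_i^{=S}$. This sum is a linear combination, with coefficients in $[-2^k,2^k]$, of the indicators of events that fix at most $k$ coordinates of $z$. There are $P\le(ng+1)^k$ such indicators.

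Let $\hat y_i$ be the least squares fit to the samples among all such combinations. The squared loss is bounded, and is Lipschitz in the coefficients, with constants polynomial in $P$ and $2^k$. By Hoeffding's inequality over a net of the coefficients, $\mathrm{poly}(P,2^k,1/\gamma)$ samples and time give $\E(\hat y_i-y_i)^2\le\gamma^2$. So \eqref{eq:pad} holds for $\tilde x=(\hat y+\tau\one)_+$. We predict $\hat x=\tilde x/\max\{1,q\cdot\tilde x\}$, which satisfies
$$v(\hat x)\ge v(y)-(q\cdot\tilde x-1)_+-\one[\tilde x\not\ge y].$$
By Jensen's inequality, $\E\,v(y)\ge\E V(p)=\E V(q)$. Only the replaced coordinates can raise the cost of $x^*(p)$, so $\E(q\cdot x^*(p)-1)_+\le\kappa t=\epsilon$. Price vectors with the same $z$ differ by at most $\epsilon$ in each coordinate, so Jensen's inequality also gives $\E(q\cdot y-1)_+\le2\epsilon$. With \eqref{eq:pad}, the expected loss is at most $2\epsilon+\epsilon/4+\epsilon^4\le3\epsilon$.

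Finally, run the algorithm with $\epsilon/3$. In the stated range of parameters, $\mathrm{poly}(P,2^k,1/\gamma)=n^{O((\kappa/\epsilon)\log n)}$.
\end{proof}

The matching lower bound is proved in Appendix~\ref{app}.

\section{Discussion}
We have shown that the difficulty of choosing well for an arbitrary concave agent is governed by the geometry of the prices he faces, and that in many markets it is far below exponential. Several questions remain:
\begin{enumerate}
\item Can the staples be removed from Theorem~\ref{thm:main}(b)? Can the two scales in the theorem be made to depend on $\epsilon$ in the same way?
\item Beyond product distributions, when can a good blur be found efficiently from samples of prices? Production networks of unknown structure are a natural first case.
\item Can the same guarantees be achieved by a learner whose hypothesis is itself a concave utility function?
\end{enumerate}

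\begin{thebibliography}{GRST17}
\bibitem[ABS10]{ABS10} S.~Arora, B.~Barak, and D.~Steurer. Subexponential algorithms for unique games and related problems. In \emph{FOCS}, 2010.
\bibitem[Afr67]{Afr67} S.~N. Afriat. The construction of utility functions from expenditure data. \emph{International Economic Review}, 8(1):67--77, 1967.
\bibitem[BDM+14]{BDM14} M.-F. Balcan, A.~Daniely, R.~Mehta, R.~Urner, and V.~V. Vazirani. Learning economic parameters from revealed preferences. In \emph{WINE}, 2014. arXiv:1407.7937.
\bibitem[BI91]{BI91} G.~M. Benedek and A.~Itai. Learnability with respect to fixed distributions. \emph{Theoretical Computer Science}, 86, 1991.
\bibitem[BN04]{BN04} M.~Belkin and P.~Niyogi. Semi-supervised learning on Riemannian manifolds. \emph{Machine Learning}, 56, 2004.
\bibitem[BOW10]{BOW10} E.~Blais, R.~O'Donnell, and K.~Wimmer. Polynomial regression under arbitrary product distributions. \emph{Machine Learning}, 80, 2010.
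\bibitem[Bro97]{Bro97} A.~Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.
\bibitem[BV06]{BV06} E.~Beigman and R.~Vohra. Learning from revealed preference. In \emph{EC}, pages 36--42, 2006.
\bibitem[DS96]{DS96} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Annals of Applied Probability}, 6(3), 1996.
\bibitem[GMT26]{GMT} C.~Gauthier, R.~Malhotra, and A.~Troccoli Moretti. A frequentist approach to revealed preference analysis. arXiv:2208.03737, version of February 2026.
\bibitem[GRST17]{GRST17} N.~Gozlan, C.~Roberto, P.-M. Samson, and P.~Tetali. Kantorovich duality for general transport costs and applications. \emph{Journal of Functional Analysis}, 273, 2017.
\bibitem[HMP+26]{HMP26} S.~Hanneke, F.~Mansouri, A.~F. Pour, A.~Shaeiri, and K.~Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.
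\bibitem[JLB+25]{JLB25} N.~Joshi, G.~Li, S.~Bhandari, S.~P. Kasiviswanathan, C.~Ma, and N.~Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
\bibitem[KKN13]{KKN13} A.~V. Kolesnikov, O.~V. Kudryavtseva, and T.~Nagapetyan. Remarks on Afriat's theorem and the Monge--Kantorovich problem. \emph{Journal of Mathematical Economics}, 49, 2013.
\bibitem[LMN93]{LMN93} N.~Linial, Y.~Mansour, and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{Journal of the ACM}, 40(3), 1993.
\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[SBXD06]{SBXD06} J.~Sun, S.~Boyd, L.~Xiao, and P.~Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. \emph{SIAM Review}, 48(4), 2006.
\bibitem[SZ92]{SZ92} D.~W. Stroock and B.~Zegarlinski. The logarithmic Sobolev inequality for discrete spin systems on a lattice. \emph{Communications in Mathematical Physics}, 149, 1992.
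\bibitem[ZR12]{ZR12} M.~Zadimoghaddam and A.~Roth. Efficiently learning from revealed preference. In \emph{WINE}, 2012. arXiv:1211.4150.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $h_0(p)=G\phi(p)/(N\sqrt R)$, and let $g$ denote a row of $G$. The quantity $\ip{\sign(Gz)}{h_0(p)}$ is the average of $N$ independent copies of $\sign(g\cdot z)(g\cdot\phi(p))/\sqrt R$, whose mean is $\sqrt{2/(\pi R)}\ip{z}{\phi(p)}$. Likewise, $\|h_0(p)\|_1$ is the average of $N$ independent copies of $|g\cdot\phi(p)|/\sqrt R$, whose mean is less than $1$.

In both cases each summand has the absolute value of a centered Gaussian of variance at most $1$. So both centered averages are subgaussian with parameter $O(1/\sqrt N)$, and the expected maximum of their absolute values over $p\in F$ is $O(\sqrt{\log(2|\Omega|)/N})$. The lemma follows because $\|h(p)-h_0(p)\|_1=(\|h_0(p)\|_1-1)_+$.
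\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:indep}]
In this proof, let
$$N=\lfloor(n/2)^{1/5}\rfloor,\qquad s=\sqrt N,\qquad\beta=\epsilon/\kappa,\qquad k=\Big\lfloor\frac{\ln N}{144\beta}\Big\rfloor,\qquad L=2N^2.$$
Then $\beta\le1/200$ and $1/\beta=O(N^{1/10})$, so $k\le s/4$ for large $n$. Each of the first $N$ goods independently has price $1$ with probability $1/s$, and price $\kappa$ otherwise. The remaining $n-N\ge N^5$ goods are staples. The \emph{sale set} is the set of goods in $[N]$ with price $1$. Call $A\subseteq[N]$ \emph{typical} if $\big||A|-s\big|\le\beta s$. By the Chernoff bound, the sale set is typical except with probability $\exp(-\Omega(N^{3/10}))$.

\emph{Keys.} Given $L$ orderings of $[N]$, the $j$-th \emph{key} of a typical set consists of its first $k$ elements in the $j$-th ordering. For typical $A$ and $A'$, say that $A'$ is \emph{close} to $A$ if $|A'\setminus A|\le16\beta|A'|$. In that case $|A\cap A'|\ge(1-17\beta)s$, and so $|A\triangle A'|\le36\beta s$. Also $|A\cup A'|-k\ge s/2$. In a random ordering, the first $k$ elements of $A\cup A'$ therefore all lie in $A\cap A'$ with probability at least
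$$(1-72\beta)^k\ge e^{-144\beta k}\ge1/N.$$
When this happens, the two keys agree. Since $4^N(1-1/N)^L<1$, we can fix $L$ orderings under which every close pair shares a key.

\emph{The agent.} Assign to each $k$-subset of $[N]$ an independent, uniformly random staple. For typical $A$, the recipe $r_A$ contains $1/(2|A|)$ of each good in $A$. For each $j\le L$, it also contains $1/(2L)$ of the staple assigned to the $j$-th key of $A$. Define $v$ from these recipes as in \eqref{eq:recipe}. When the sale set is $A$, the recipe $r_{A'}$ costs
$$1+\frac{\kappa-1}{2}\cdot\frac{|A'\setminus A|}{|A'|}.$$
So if $A$ is typical, $r_A$ is an optimal bundle, of value $1$. We let the agent buy it.

\emph{What a good prediction contains.} Suppose that the test sale set $A$ is typical, and that $\hat x$ is affordable with $v(\hat x)\ge1-2\epsilon$. Let $\lambda$ be its optimal weights. Since $\kappa-1\ge\kappa/2$, affordability gives
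$$\sum_{A'}\lambda_{A'}\frac{|A'\setminus A|}{|A'|}\le8\beta.$$
So the sets that are not close to $A$ have total weight at most $1/2$, and the close ones have total weight at least $1/4$. Each close set shares a key with $A$. Hence $\hat x$ contains a total of at least $1/(8L)$ of the staples assigned to the keys of $A$.

\emph{The learner cannot find these staples.} Suppose that $m\le N^{k/2-3}$. This is $\exp(O(N^{1/10}\log^2N))$, so with probability $1-o(1)$ the test sale set and all the training sale sets are typical. A fixed $k$-set lies inside a training sale set with probability $N^{-k/2}$. So, except with probability $mLN^{-k/2}\le2/N$, no key of $A$ is a key of any training sale set.

Condition on sale sets for which both events hold. The staples assigned to the keys of $A$ are then uniform and independent of $\hat x$. Since $\|\hat x\|_1\le1$, their expected total quantity in $\hat x$ is at most $L/N^5$. By Markov's inequality, it reaches $1/(8L)$ with probability at most $8L^2/N^5=32/N$.

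Thus the loss exceeds $2\epsilon$ with probability $1-o(1)$, and for some fixed assignment of staples the expected loss exceeds $\epsilon$. We conclude that $m(\D,\epsilon)>N^{k/2-3}=n^{\Omega((\kappa/\epsilon)\log n)}$.
\end{proof}

\end{document}
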